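\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}

\title{Sign Herdability of Self-Damped, Single-Input Systems: A Necessary and Sufficient Graph Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system is sign herdable if, for all weights with the given sign pattern, its states can be driven together above any threshold. We determine exactly when this happens for single-input systems that are self-damped, meaning that every state has a negative self-loop. The graph is otherwise arbitrary. Such a system is sign herdable if and only if the input reaches every state and, for each $d$, the edges leading from distance $d-1$ to distance $d$ from the input share one sign. This condition can be checked in linear time and was known to be sufficient. Our main contribution is its necessity. The same condition decides whether signed consensus with one leader is herdable for all directed weights. It also yields one open-loop input that herds all nonlinear, time-varying systems on the graph whose gains, drift and initial state obey given bounds. With two inputs, deciding sign herdability of a self-damped system is coNP-hard.
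\end{abstract}

\section{Introduction}\label{sec:intro}
Complete controllability asks that every point of the state space be reachable, which is more than many networked systems require. Ruf, Egerstedt and Shamma \cite{rufacc,ruf} introduced the weaker property of herdability, which asks only that all states can be raised above a threshold at the same time.

As an example, consider a regulatory network in which one drug is used to bring several proteins above their activation levels. It may be known which proteins promote or inhibit which others, and that each protein degrades, while none of the rates are known. One would like to decide from this information whether the treatment can succeed.

Formally, we study the linear system
\begin{equation}\label{eq:sys}
\dot{\x}=A\x+B\mathbf{u},\qquad A\in\R^{n\times n},\ B\in\R^{n\times m},
\end{equation}
when only the signs of the entries of $A$ and $B$ are given. The sign pattern is \emph{sign herdable} if every system with that pattern is completely herdable. It is \emph{self-damped} if all diagonal entries of $A$ are negative, as in the example. Such nodal dynamics are typical of real networks \cite{cowan}. For herdability, self-damping turns out to be equivalent to leaving the diagonal unknown, which is a standard model in strong structural controllability \cite{monshizadeh}.

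Earlier work on herdability follows two main approaches. The first gives sufficient conditions on general graphs. The main graphical results of \cite{ruf}, Theorems 9 and 10 there, establish sign herdability from the signs of the walks of each length that leave an input. Further conditions use short walks \cite{shewalks} or graph partitions \cite{shekan}. De Pasquale and Valcher \cite{dpv1} iterate the test of \cite{ruf} and organize it by distance from the leaders.

The second approach gives exact conditions under strong assumptions on the system. Single-input out-branchings and positive systems are settled in \cite{ruf}. For undirected trees with one leader, \cite[Prop.~11]{dpv1} shows that it suffices for the edges between consecutive distance layers to share a sign, and \cite{dpv1,dpv2} give exact conditions for loopless trees of depth at most two. Pradeep and Tripathy \cite{pt} study the different question of whether \emph{some} choice of weights is herdable. They also observe that mixed signs between two layers prevent herdability in a directed tree.

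Necessity is the difficult direction on a general graph. Walks of many lengths reach each node, and a sign conflict among the short walks might be repaired by the long ones. We show that, with self-damping and one input, the damping rates can always be chosen so that no such repair occurs. The contributions are as follows.
\begin{itemize}
\item For every self-damped, single-input graph, the layer condition above is necessary and sufficient for sign herdability (Theorem~\ref{th:main}). On this class it replaces the sufficient conditions of \cite{ruf} by an exact linear-time test, with arbitrary cycles and depth allowed. An exact condition is also given when the off-diagonal weights are fixed and shortest walks do not cancel (Theorem~\ref{th:fixed}).
\item For the same class we find all orthants that are reachable for all weights. We also determine what must be added to structural balance and accessibility, which \cite{ruf} conjectured could be the basis of a sufficient condition. The test carries over to signed consensus with one leader and directed weights.
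\item On this class, sign herdability is equivalent to herdability by one open-loop input of all nonlinear, time-varying systems on the graph that obey given bounds (Theorem~\ref{th:robust}).
\item Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time test for self-damped graphs with two inputs (Theorem~\ref{th:two}).
\end{itemize}

Section~\ref{sec:herd} recalls herdability and its dual description. Section~\ref{sec:layers} introduces distance layers and proves the central lemma. Section~\ref{sec:graph} gives the graph condition and its consequences, Section~\ref{sec:two} treats two inputs, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
Inequalities and absolute values of vectors and matrices are taken entrywise. The $v$-th standard basis vector is $\e_v$, and $\mathbf{1}$ is the vector of ones. When $m=1$ we write $\bb$ for $B$. The relative degree of a nonzero rational function is the degree of its denominator minus that of its numerator.

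\section{Herdability Based on Obstructions}\label{sec:herd}
This section collects the definitions and the algebraic test on which the proofs rest.

\begin{definition}[\cite{ruf}]
The pair $(A,B)$ is completely herdable if for every $\x(0)$ and every $h\ge0$ some input gives $\x(t_f)\ge h\mathbf{1}$ at a finite time $t_f$.
\end{definition}

Let $\C=[B,AB,\dots,A^{n-1}B]$. We call $\y\in\R^n$ an \emph{obstruction} for $(A,B)$ if $\y\ge0$, $\y\neq0$ and $\y^T\C=0$. By the Cayley--Hamilton theorem, the last condition says that $\y^TA^rB=0$ for all $r\ge0$, or equivalently that
\[
\y^T(zI-A)^{-1}B\equiv0 .
\]

\begin{lemma}[{\cite[Cor.~1]{ruf}, \cite[Prop.~2]{pt}}]\label{lem:dual}
The following are equivalent: $(A,B)$ is completely herdable; $\mathrm{range}(\C)$ contains an entrywise positive vector; $(A,B)$ has no obstruction.
\end{lemma}

The second equivalence is Gordan's theorem of the alternative. Replacing $A$ by $A-cI$ does not change $\mathrm{range}(\C)$, so it changes neither herdability nor the obstructions. We call this operation a \emph{shift}.

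The signed graph $\G$ of \eqref{eq:sys} has one node for each state and each input. There is an edge $w\to v$ of weight $A_{vw}$ when $A_{vw}\ne0$, and an edge $u_j\to v$ of weight $B_{vj}$ when $B_{vj}\neq0$. The graph records only the signs of the weights, and every pair with signed graph $\G$ is a \emph{realization} of $\G$. The weight or sign of a walk is the product of those of its edges. The graph is \emph{input connectable} if every state can be reached by a walk from an input. If a state $v$ cannot be reached, then $\e_v$ is an obstruction.

\begin{definition}
A signed graph is sign herdable if all of its realizations are completely herdable. It is self-damped if every state has a negative loop.
\end{definition}

The first property is called complete sign herdability in \cite{ruf}. By shifting, a self-damped graph is sign herdable exactly when its realizations remain completely herdable under arbitrary changes of the diagonal. For the same reason, our characterizations also hold when every state has a positive loop.

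\section{Characterizing Single-Input Systems via Distance Layers}\label{sec:layers}
In this section $(A,\bb)$ is input connectable and has the single input $u$. Let $\Ly_d$ be the set of nodes at distance $d$ from $u$. Thus $\Ly_0=\{u\}$, and nonempty layers $\Ly_1,\dots,\Ly_D$ partition the states. This partition is a familiar tool in network controllability \cite{zhang}. An edge from $\Ly_{d-1}$ to $\Ly_d$ is a \emph{forward edge}. No edge advances by more than one layer, and the shortest walks from $u$ are exactly the walks from $u$ made of forward edges.

The entry $(A^{r}\bb)_v$ is the total weight of the walks of length $r+1$ from $u$ to $v$ \cite[Lemma~4]{ruf}. For $v\in\Ly_d$ it vanishes when $r<d-1$, and we define the \emph{gain}
\[
g_v=(A^{d-1}\bb)_v ,\qquad g_u=1 .
\]
Gains depend only on the weights of forward edges. Consequently, if $\y$ vanishes on $\Ly_1,\dots,\Ly_{k-1}$ and
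\begin{equation}\label{eq:gamma}
\gamma=\sum_{v\in\Ly_k}y_vg_v ,
\end{equation}
then for every diagonal matrix $\Delta$, as $z\to\infty$,
\begin{equation}\label{eq:markov}
\y^T(zI-A-\Delta)^{-1}\bb=\gamma z^{-k}+O(z^{-k-1}).
\end{equation}

Mixed signs in layer $k$ allow us to make $\gamma$ zero. An obstruction, however, needs all the later coefficients in \eqref{eq:markov} to vanish as well, and these involve the whole graph. The next lemma shows that a suitable diagonal leaves at most $k$ poles, so that $\gamma$ alone decides whether the function vanishes.

\begin{lemma}\label{lem:collapse}
Let $1\le k\le D$, and suppose that $g_v\ne0$ on $\Ly_1,\dots,\Ly_{k-1}$. Let $\y$ be zero on these layers and nonzero at every other state. Then for every sufficiently large $\omega$ there is a real diagonal matrix $\Delta$ such that
\[
\y^T(zI-A-\Delta)^{-1}\bb=\frac{\gamma}{(z-\omega)(z-2\omega)\cdots(z-k\omega)},
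\]
where $\gamma$ is given by \eqref{eq:gamma}.
\end{lemma}

The proof separates the spectrum into $k$ clusters. In each of the first $k-1$ clusters we arrange that $\bb$ excites a single mode. In the last we arrange that $\y$ observes a single mode. These requirements amount to one equation per state, and each state supplies one diagonal entry. Solving such equations near a degenerate matrix by the implicit function theorem is a known device in inverse eigenvalue problems for patterns \cite{drew}.

\begin{proof}
\emph{Step 1: Scaling.} Put $\V_j=\Ly_j$ for $1\le j<k$ and $\V_k=\Ly_k\cup\dots\cup\Ly_D$, and write $\ell(v)=j$ for $v\in\V_j$. If $A_{vw}\ne0$, then $\ell(v)\le\ell(w)+1$. For $\varepsilon\neq0$ and $\delta\in\R^n$, let $E=\mathrm{diag}(\varepsilon^{\ell(v)-1})$ and
\begin{equation}\label{eq:M}
M(\delta,\varepsilon)=\varepsilon E^{-1}AE+\mathrm{diag}\big(\ell(v)+\delta_v\big).
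\end{equation}
The first term has entries $\varepsilon^{\ell(w)+1-\ell(v)}A_{vw}$, so $M$ extends polynomially to $\varepsilon=0$. There the only surviving edges go from some $\V_{j-1}$ to $\V_j$. Hence $M(\delta,0)$ is block lower triangular, with diagonal blocks $\mathrm{diag}(j+\delta_v:v\in\V_j)$.

\emph{Step 2: Spectral projections.} For $(\delta,\varepsilon)$ near the origin, exactly $|\V_j|$ eigenvalues of $M$, counted with multiplicity, lie in the disc $|z-j|<1/3$. Define
\[
P_j(\delta,\varepsilon)=\frac{1}{2\pi i}\oint_{|z-j|=1/3}(zI-M)^{-1}\,dz .
\]
These are the usual spectral projections \cite[Ch.~I--II]{kato}. They are real, depend analytically on $(\delta,\varepsilon)$, commute with $M$ and sum to $I$, and $P_j$ has rank $|\V_j|$.

By block triangularity, the submatrix of $P_j(0,0)$ with rows and columns in $\V_j$ is the identity. This submatrix stays invertible near the origin. The columns of $P_j$ indexed by $\V_j$ then form a basis of its range, and the rows indexed by $\V_j$ form a basis of its row space. Therefore, near the origin:
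\begin{itemize}
\item[$(*)$] a vector in the range or in the row space of $P_j$ that vanishes on $\V_j$ is zero.
\end{itemize}

\emph{Step 3: Choice of the diagonal.} Define an analytic map $F$ with values in $\R^n$ by
\[
F_v(\delta,\varepsilon)=
\begin{cases}
\e_v^T(M-jI)P_j\bb, & v\in\V_j,\ j<k,\\
\y^T(M-kI)P_k\e_v, & v\in\V_k .
\end{cases}
\]
We evaluate it at $\varepsilon=0$. If $v\in\V_k$, then $M\e_v=(k+\delta_v)\e_v$. Hence $P_k\e_v=\e_v$ and
\begin{equation}\label{eq:F1}
F_v(\delta,0)=\delta_v y_v .
\end{equation}
If $v\in\V_j$ with $j<k$, forward substitution gives
\[
\e_v^T\big(zI-M(\delta,0)\big)^{-1}\bb=\frac{\psi_v(z,\delta)}{z-j-\delta_v},
\]
where
\[
\psi_v(z,\delta)=\sum_{\pi}\frac{\mathrm{weight}(\pi)}{\prod_{r=1}^{j-1}(z-r-\delta_{v_r})}
\]
and $\pi$ runs over the shortest walks $u,v_1,\dots,v_{j-1},v$ of $(A,\bb)$. For small $\delta$, the function $\psi_v$ has no pole in $|z-j|\le1/3$. The matrix $(M-jI)P_j$ is obtained by inserting the factor $z-j$ in the integral defining $P_j$. The residue theorem thus gives
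\begin{equation}\label{eq:F2}
F_v(\delta,0)=\delta_v\,\psi_v(j+\delta_v,\delta),
\end{equation}
and $\psi_v(j,0)=g_v/(j-1)!$.

By \eqref{eq:F1} and \eqref{eq:F2}, $F(0,0)=0$, and the Jacobian $\partial F/\partial\delta$ at the origin is diagonal. Its diagonal entries are $y_v$ or $g_v/(j-1)!$, all nonzero by hypothesis. The implicit function theorem provides $\delta(\varepsilon)$, tending to $0$ with $\varepsilon$, such that $F(\delta(\varepsilon),\varepsilon)=0$ for all small $\varepsilon$. At these points $(*)$ yields
\[
(M-jI)P_j\bb=0\quad(j<k),\qquad \y^TP_k(M-kI)=0 .
\]
Inserting $I=\sum_jP_j$, we obtain
\begin{equation}\label{eq:poles}
\y^T(zI-M)^{-1}\bb=\sum_{j=1}^k\frac{\y^TP_j\bb}{z-j}.
\end{equation}

\emph{Step 4: Undoing the scaling.} Take $\varepsilon=1/\omega$ and
\[
\Delta=\omega\,\mathrm{diag}\big(\ell(v)+\delta_v(\varepsilon)\big).
\]
Then $M=\varepsilon E^{-1}(A+\Delta)E$ by \eqref{eq:M}. Since $\bb$ is supported on $\V_1$ and $\y$ on $\V_k$, we have $E^{-1}\bb=\bb$ and $\y^TE=\varepsilon^{k-1}\y^T$. Hence
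\[
\y^T(zI-A-\Delta)^{-1}\bb=\varepsilon^k\,\y^T(\varepsilon zI-M)^{-1}\bb .
\]
By \eqref{eq:poles}, this equals $p(z)/\prod_{j=1}^k(z-j\omega)$ for a polynomial $p$. By \eqref{eq:markov}, $p(z)\to\gamma$ as $z\to\infty$. So $p$ is the constant $\gamma$.
\end{proof}

A first consequence concerns systems whose interactions are known while their damping rates are not.

\begin{theorem}\label{th:fixed}
Let $(A,\bb)$ be a single-input, input connectable pair with all gains nonzero. Then $(A+\Delta,\bb)$ is completely herdable for every real diagonal $\Delta$ if and only if, within each layer, all gains have the same sign.
\end{theorem}
\begin{proof}
(Sufficiency) Let $\y\ge0$ be nonzero, and let $\Ly_k$ be the first layer on which it does not vanish. Then $\gamma\ne0$ in \eqref{eq:gamma}, so $\y$ is not an obstruction, by \eqref{eq:markov}. Lemma~\ref{lem:dual} applies.

\noindent(Necessity) Suppose the gains on $\Ly_k$ take both signs. Choose positive $y_v$ on $\Ly_k$ with $\gamma=0$. Put $y_v=0$ on earlier layers and $y_v=1$ on later layers. Lemma~\ref{lem:collapse} gives a $\Delta$ for which $\y$ is an obstruction.
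\end{proof}

Each gain is a nonzero polynomial in the weights, so the hypothesis on the gains holds for almost all weights. It is not needed in the results on sign patterns that follow.

\section{Graphical Conditions for Sign Herdability}\label{sec:graph}
We now prove the main theorem. We then apply it to orthants, structural balance and consensus, and extend it to nonlinear systems.

\subsection{A Necessary and Sufficient Condition}
\begin{definition}
A single-input signed graph is layer consistent if it is input connectable and, for each $d$, all forward edges into $\Ly_d$ have the same sign.
\end{definition}

One breadth-first search checks this property in linear time. For an input connectable graph it is equivalent to the following: for each $d$, all shortest walks from $u$ to $\Ly_d$ have a common sign $\sigma_d$, where $\sigma_0=1$. One direction is immediate. For the other, every forward edge into $\Ly_d$ ends a shortest walk, and so has sign $\sigma_{d-1}\sigma_d$.

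\begin{theorem}\label{th:main}
A self-damped, single-input graph $\G$ is sign herdable if and only if it is layer consistent.

Moreover, suppose that $\G$ is input connectable and that $\Ly_k$ is the first layer entered by forward edges of both signs. Then $\G$ has a realization with $A$ Hurwitz in which the input has no effect on
\[
\sum_{v\in\Ly_k\cup\dots\cup\Ly_D}x_v(t).
\]
If the sign pattern of $A$ is symmetric, then $A$ can be taken symmetric.
\end{theorem}

The sufficiency follows from the elimination arguments of \cite{ruf} and \cite[Props.~5 and 7]{dpv1}. The remaining assertions are the new part.

\begin{proof}
(Sufficiency) In every realization, each gain on $\Ly_d$ is a nonempty sum of terms of sign $\sigma_d$. Theorem~\ref{th:fixed} applies.

\noindent(Necessity) Input connectability is necessary, so it is enough to construct the stated realization. Start with all weights equal to $\pm1$. By the choice of $k$, for each $d<k$ the gains on $\Ly_d$ are nonzero and have a common sign $\sigma_d$. Splitting each shortest walk at its last edge gives
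\[
\sum_{v\in\Ly_k}g_v=\sigma_{k-1}(p_+-p_-).
\]
Here $p_+$ is the sum of $|g_w|$ over the positive forward edges $w\to v$ into $\Ly_k$, and $p_-$ is the corresponding sum over the negative ones. Both are positive.

Give each positive forward edge into $\Ly_k$ the weight $p_-/p_+$. The gains on earlier layers are unchanged, and now $\sum_{v\in\Ly_k}g_v=0$. If the pattern is symmetric and $k\ge2$, give the reverse edges the same weight. They are not forward edges, so no gain changes.

Let $\y$ be the indicator vector of $\Ly_k\cup\dots\cup\Ly_D$. Then $\gamma=0$, and Lemma~\ref{lem:collapse} gives a diagonal $\Delta$ for which $\y$ is an obstruction for $(A+\Delta,\bb)$. For large $c$, the matrix $A'=A+\Delta-cI$ is Hurwitz and has a negative diagonal. It is symmetric if $A$ is. Thus $(A',\bb)$ realizes $\G$, and $\y^Te^{A't}\bb=0$ for all $t$, as required.
\end{proof}

In particular, the signs of edges within a layer, or back to an earlier layer, never matter. As an illustration, consider
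\begin{equation}\label{eq:ex}
\begin{aligned}
\dot x_1&=-7x_1+6x_5+u, & \dot x_2&=-6x_2+u,\\
\dot x_3&=-2x_3+x_1, & \dot x_4&=-x_4-x_2,\\
\dot x_5&=-3x_5+2x_3 .
\end{aligned}
\end{equation}
The layers are $\{1,2\}$, $\{3,4\}$ and $\{5\}$, and the forward edges into the second layer have opposite signs. The cycle through $1,3,5$ has characteristic polynomial
\[
(z+7)(z+2)(z+3)-12=(z+1)(z+5)(z+6).
\]
The transfer function from $u$ to $x_3+x_5$ is therefore $1/((z+1)(z+6))$, which is the negative of the one to $x_4$. So the input cannot move $x_3+x_4+x_5$.

Such weights are exceptional, because self-damped, input connectable graphs are structurally controllable \cite{lin,cowan}. They nevertheless affect all nearby systems. Herding from the origin to a level $h>0$ at time $T$ requires
\[
h\le\y^T\x(T)\le\max_{0\le t\le T}|\y^Te^{At}\bb|\int_0^T|u(t)|\,dt .
\]
The required effort thus tends to infinity as the weights approach those of Theorem~\ref{th:main}.

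The loops cannot be dropped from the theorem. The graph of $\dot x_1=u$, $\dot x_2=x_1-u$ is not layer consistent, yet all of its realizations are controllable.

\subsection{Orthants, Structural Balance and Consensus}
For out-branchings, \cite[Thm.~6]{ruf} shows that in each layer one may herd either the positively reached nodes or the negatively reached nodes. The same choice governs all self-damped, single-input graphs. Call $\eta\in\{\pm1\}^n$ \emph{sign reachable} if, for every realization, $\mathrm{range}(\C)$ contains a vector with sign pattern $\eta$.

\begin{corollary}\label{cor:orthants}
Let $\G$ be self-damped, single-input and input connectable. If two shortest walks to some state have opposite signs, then no $\eta$ is sign reachable. Otherwise, let $s_v$ be the sign of the shortest walks to $v$. Then $\eta$ is sign reachable if and only if $\eta_vs_v$ is constant on each layer. In this case exactly $2^D$ orthants are sign reachable.
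\end{corollary}
\begin{proof}
The change of variables $x_v\mapsto\eta_vx_v$ maps the orthant $\eta$ to the positive orthant. It preserves the loops and multiplies the sign of each walk from $u$ to $v$ by $\eta_v$. Apply Theorem~\ref{th:main} to the resulting graph, using the description of layer consistency by shortest walks.
\end{proof}

A signed graph is structurally balanced when its nodes split into two camps, with positive edges inside the camps and negative edges between them \cite{harary}. System~\eqref{eq:ex} is input connectable and, apart from its loops, structurally balanced. These two properties therefore do not suffice. For our class, the exact form of the condition anticipated in \cite{ruf} is the following.

\begin{corollary}\label{cor:balance}
Let $\G$ be self-damped, single-input, input connectable and, apart from its loops, structurally balanced. Then $\G$ is sign herdable if and only if each layer lies within one camp.
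\end{corollary}
\begin{proof}
A shortest walk from $u$ to $v$ uses no loop, so it is positive exactly when $v$ is in the camp of $u$. Apply Corollary~\ref{cor:orthants} with $\eta=\mathbf{1}$.
\end{proof}

In the signed consensus model of \cite{altafini}, the damping is determined by the other weights. With one leader, whose state $u$ is the input, the followers obey
\begin{equation}\label{eq:cons}
\dot x_v=\sum_{w\ne v}\big(A_{vw}x_w-|A_{vw}|x_v\big)+b_vu-|b_v|x_v .
\end{equation}
The weights are directed, so $A_{vw}$ and $A_{wv}$ need not be equal. Although the diagonal is no longer free, the answer is the same.

\begin{corollary}\label{cor:cons}
Let $\G$ be a loopless, single-input signed graph. System \eqref{eq:cons} is completely herdable for all directed weights with the signs of $\G$ if and only if $\G$ is layer consistent.
\end{corollary}
\begin{proof}
(Sufficiency) This follows from Theorem~\ref{th:fixed}.

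\noindent(Necessity) We may assume that $\G$ is input connectable but not layer consistent. Theorem~\ref{th:main} and a shift give a pair $(A,\bb)$ that is not completely herdable, has the signs of $\G$ apart from loops, and has a nonnegative diagonal. Let $c$ exceed the spectral radius of $|A|$, and put
\[
\xi=(cI-|A|)^{-1}|\bb|=\sum_{r\ge0}c^{-r-1}|A|^r|\bb| .
\]
Input connectability gives $\xi>0$. With $S=\mathrm{diag}(\xi)$, set $\tilde A=S^{-1}(A-cI)S$ and $\tilde{\bb}=S^{-1}\bb$. Apart from loops the signs are unchanged, and
\[
\tilde A_{vv}+\sum_{w\ne v}|\tilde A_{vw}|+|\tilde b_v|
=\frac{\big((|A|-cI)\xi+|\bb|\big)_v}{\xi_v}=0 .
\]
So $(\tilde A,\tilde{\bb})$ has the form \eqref{eq:cons}. Its reachable subspace is $S^{-1}\mathrm{range}(\C)$, which contains no positive vector.
\end{proof}

\subsection{Nonlinear and Time-Varying Systems}
Sign herdability allows the input to depend on the weights, which are assumed constant. Both features can be removed once bounds are known. For $K\ge1$, a \emph{$K$-bounded system on $\G$} is a system $\dot{\x}=f(t,\x,u)$, with $f$ and its partial derivatives in $(\x,u)$ continuous, that satisfies the following at all points.
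\begin{itemize}
\item For each node $w\ne v$, including the input, the partial derivative of $f_v$ in the variable of $w$ is zero if $w\to v$ is not an edge. Otherwise it has the sign of that edge and modulus in $[1/K,K]$.
\item $|\partial f_v/\partial x_v|\le K$ and $|f_v(t,0,0)|\le K$.
\end{itemize}
Such an $f$ is globally Lipschitz in $(\x,u)$, so its solutions under piecewise constant inputs exist for all time.

\begin{theorem}\label{th:robust}
A self-damped, single-input graph $\G$ is sign herdable if and only if the following holds. For all $K\ge1$ and $T,h,R>0$ there is one piecewise constant input that gives $\x(T)\ge h\mathbf{1}$ for every $K$-bounded system on $\G$ and every initial state with $\|\x(0)\|_\infty\le R$.
\end{theorem}
\begin{proof}
(Sufficiency) Every realization is $K$-bounded for some $K$.

\noindent(Necessity) By Theorem~\ref{th:main}, $\G$ is layer consistent. Along any solution,
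\[
\dot{\x}=A(t)\x+\bb(t)u+f(t,0,0),
\]
where $A(t)$ and $\bb(t)$ are the averages of $\partial f/\partial\x$ and $\partial f/\partial u$ over the segment from $(0,0)$ to $(\x(t),u(t))$. They inherit the signs and bounds above, and our estimates use nothing else about them. Let $\Phi$ be the transition matrix of $A(t)$. In the variation of constants formula for $\x(T)$, the terms due to $\x(0)$ and $f(t,0,0)$ together have $\infty$-norm at most $\beta=e^{nKT}(R+KT)$.

For the input term, use the Peano--Baker series
\begin{multline*}
\Phi(T,s)\bb(s)=\bb(s)\\
+\sum_{r\ge1}\int_{s\le s_1\le\dots\le s_r\le T}A(s_r)\cdots A(s_1)\bb(s)\,ds_1\cdots ds_r .
\end{multline*}
Put $\theta=T-s$. The term of order $r$ has norm at most $K(nK\theta)^r/r!$. At $v\in\Ly_d$, the terms with $r<d-1$ vanish. The term with $r=d-1$ involves only shortest walks, so it has sign $\sigma_d$ and modulus at least $K^{-d}\theta^{d-1}/(d-1)!$. Set
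\[
\kappa_1=\frac{K^{-n}}{2\,n!},\quad \kappa_2=Ke^{nK},\quad \tau_0=\min\Big\{1,T,\frac{\kappa_1}{\kappa_2}\Big\}.
\]
For $0\le\theta\le\tau_0$, the terms with $r\ge d$ total at most $\kappa_2\theta^d\le\kappa_1\theta^{d-1}$. Hence
\begin{equation}\label{eq:kernel}
\kappa_1\theta^{d-1}\le\sigma_d\big(\Phi(T,s)\bb(s)\big)_v\le\kappa_2\theta^{d-1}.
\end{equation}

For $d=D,D-1,\dots,1$ in turn, define
\begin{align*}
\alpha_d&=\frac{d}{\kappa_1}\Big(h+\beta+D+\sum_{j>d}\kappa_2\alpha_j\tau_j^{\,d-j}\Big),\\
\tau_d&=\min\{\tau_0,\,1/(\kappa_2\alpha_d)\}.
\end{align*}
Let $u$ be the sum of $D$ pulses, where pulse $j$ has height $\sigma_j\alpha_j\tau_j^{-j}$ on $[T-\tau_j,T]$. Fix $v\in\Ly_d$. By \eqref{eq:kernel}, pulse $d$ contributes at least $\kappa_1\alpha_d/d$ to $x_v(T)$. Any other pulse $j$ contributes at most $\kappa_2\alpha_j\tau_j^{\,d-j}$ in modulus, and this is at most $1$ when $j<d$. The choice of $\alpha_d$ now gives $x_v(T)\ge h$.
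\end{proof}

\section{Systems with Two Inputs}\label{sec:two}
This section shows that the restriction to one input is essential for an efficient test, unless $\mathrm{P}=\mathrm{NP}$. The reason is that two inputs can imitate any number.

\begin{lemma}\label{lem:mux}
From a self-damped graph $\G$ with any number of inputs one can construct, in polynomial time, a self-damped graph $\G'$ with two inputs that is sign herdable if and only if $\G$ is. The construction adds no cycles other than loops.
\end{lemma}
\begin{proof}
Let $\G$ have $n$ states and $m$ inputs. Add states $c_1,\dots,c_{mn}$ with negative loops and positive edges $c_i\to c_{i+1}$. Delete the old inputs, and let the edges that left input $j$ leave $c_{jn}$ instead. Add an input $u_1'$ with a positive edge to $c_1$, and an input $u_2'$ with a positive edge to every $c_i$.

A realization of $\G'$ consists of a realization $(A,B)$ of $\G$ and weights on the new edges. Any obstruction is orthogonal to the column of $u_2'$, so it vanishes on all the $c_i$. Let $\y$ be supported on the old states, and put $\phi_j(z)=\y^T(zI-A)^{-1}B\e_j$. The transfer function from $u_i'$ to $\y^T\x$ is
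\[
\sum_{j=1}^m h_{ij}(z)\phi_j(z),
\]
where $h_{ij}$ is the transfer function from $u_i'$ to $c_{jn}$.

If all $\phi_j$ vanish, so do both sums. Conversely, $h_{1j}$ has relative degree $jn$, and a nonzero $\phi_j$ has relative degree between $1$ and $n$. The nonzero terms of the sum for $i=1$ thus have distinct relative degrees, so that sum vanishes only if every $\phi_j$ does. The two realizations therefore have the same obstructions, up to appended zeros, and Lemma~\ref{lem:dual} applies.
\end{proof}

The following reduction encodes clauses by signed columns, in the spirit of the hardness result for sign solvability in \cite{klee}.

\begin{theorem}\label{th:two}
Deciding whether a self-damped graph with two inputs is sign herdable is coNP-hard, even if the graph has no cycles other than its loops.
\end{theorem}
\begin{proof}
Take a formula in conjunctive normal form with $r$ variables, none of which occurs twice in a clause. By Lemma~\ref{lem:mux}, it suffices to build a self-damped graph, with any number of inputs and no cycles other than loops, that fails to be sign herdable exactly when the formula is satisfiable.

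The states are $p,q,v_0,v_*,v_1,\dots,v_r$, each with a negative loop. Every $v$-node has an edge to $p$ and an edge to $q$. Their signs are $(+,+)$ for $v_0$, $(-,-)$ for $v_*$, and $(+,-)$ for $v_1,\dots,v_r$. An input $u_0$ has a positive edge to every $v$-node. Each clause has its own input. This input has a negative edge to $v_0$ and an edge to $v_i$ for each variable $i$ in the clause, negative if the variable is negated and positive otherwise.

Suppose some realization has an obstruction $\y$. The column of $u_0$ forces $\y$ to vanish on the $v$-nodes, so $(y_p,y_q)\ne0$. Put $\zeta=A^T\y$. Then $\zeta_{v_0}>0$. For each clause input $j$, the equation $\y^TAB\e_j=0$ reads
\[
\sum_{i=1}^rB_{v_ij}\,\zeta_{v_i}=|B_{v_0j}|\,\zeta_{v_0}>0 .
\]
Some term on the left is positive. Setting variable $i$ true exactly when $\zeta_{v_i}>0$ therefore satisfies every clause.

Conversely, take a satisfying assignment. Give all loops weight $-1$, so that $N=A+I$ satisfies $N^2=0$. Give the edges from $v_i$ to $(p,q)$ the weights $(2,-1)$ if variable $i$ is true and $(1,-2)$ if it is false. Use weights $(1,1)$ for $v_0$ and $(-1,-1)$ for $v_*$. Put $\y=\e_p+\e_q$ and $\zeta=N^T\y$. Then $\zeta_{v_0}=2$ and $\zeta_{v_*}=-2$, while $\zeta_{v_i}$ is $1$ or $-1$ according as variable $i$ is true or false.

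For every input $j$, the sum $\sum_vB_{vj}\zeta_v$ has terms of both signs. For $u_0$ they come from $v_0$ and $v_*$. For a clause they come from a true literal and $v_0$. Choose the magnitudes in each column of $B$ so that this sum is zero. Then $\y^TB=0$ and $\y^TNB=0$. As $N^2=0$, the vector $\y$ is an obstruction.
\end{proof}

\section{Conclusion}\label{sec:conc}
For self-damped systems with one input, sign herdability was shown to be equivalent to layer consistency, which one breadth-first search decides. When the condition holds, a sum of pulses herds all systems on the graph that obey given bounds, including nonlinear and time-varying ones. When it fails in an input connectable graph, there is a stable realization in which the input cannot move the sum of the states from the first inconsistent layer onward.

Both hypotheses of the main theorem are needed. With two inputs the decision problem is coNP-hard, and without loops the condition is no longer necessary. The necessity proof adjusts one diagonal entry per state, so it does not cover graphs with missing loops or loops of mixed signs. In particular, it does not settle the case of loopless undirected trees considered in \cite{dpv1,dpv2}.

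\end{document}
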